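\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\enc}{enc}

\title{\bf On the Oracle Complexity of\\ Generalized Surrogate Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $K$-surrogate relaxation replaces the $m$ nonlinear constraints of a mixed-integer nonlinear program by $K$ nonnegative aggregations, and the $K$-surrogate dual asks for the best such relaxation. M\"uller, Mu\~noz, Gasse, Gleixner, Lodi, and Serrano proved that a Benders-type algorithm converges to its value, but gave no bound on the number of relaxations solved. We determine how many are needed. For all $2\le K<m$ and all tolerances $\epsilon$ below an absolute constant, the logarithm of this number is, up to absolute constant factors,
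\[
 \min\left\{K\ln\binom{m+p}{m},\; m\ln\frac1\epsilon\right\},
 \qquad p=\lceil 8\epsilon^{-2}\ln K\rceil .
\]
The upper bound comes from a deterministic algorithm that meets the stopping criterion of the Benders algorithm without solving any master problem. The lower bound holds for all randomized algorithms in the oracle model. For fixed $K\ge2$ and $\epsilon\le1/10$, the new algorithm solves a number of relaxations polynomial in $m$, whereas the Benders algorithm can need exponentially many under every deterministic tie-breaking rule.
\end{abstract}

\section{Introduction}

The object of this paper is the mixed-integer nonlinear program (MINLP)
\begin{equation}\label{eq:minlp}
 \min_{x\in X}\;\{c^\T x \mid g(x)\le 0\},
\end{equation}
with a compact mixed-integer linear set $X$ and a continuous map $g=(g_1,\dots,g_m)$. We assume that \eqref{eq:minlp} is feasible and scaled so that $|g_i|\le1$ on $X$. If only $|g_i|\le G$ is known, the tolerance $\epsilon$ should be replaced by $\epsilon/G$ in all bounds.

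Write $[n]=\{1,\dots,n\}$ and $\Delta_n=\{u\in\R^n_+\mid\|u\|_1\le1\}$. A choice of $K$ aggregations is a tuple $\lambda=(\lambda^1,\dots,\lambda^K)\in\Delta_m^K$, whose components we call \emph{rows}. For $y\in\R^m$, let
\[
 V(\lambda,y):=\max_{k\in[K]}\ip{\lambda^k}{y}.
\]
Thus $V(\lambda,g(x))$ is the largest violation of an aggregated constraint at $x$.

\begin{definition}[$K$-surrogate dual]
The \emph{$K$-surrogate relaxation}, or \emph{sub-problem}, for $\lambda$ and the \emph{$K$-surrogate dual} are, respectively,
\[
 S^K(\lambda):=\min_{x\in X}\{c^\T x\mid V(\lambda,g(x))\le0\}
 \quad\text{and}\quad
 \OPT:=\sup_{\lambda\in\Delta_m^K}S^K(\lambda).
\]
\end{definition}

M\"uller et al.~\cite{Mueller} gave the first algorithm for this dual. It stores the solutions of past sub-problems in a set $\cX$ and takes as its next $\lambda$ an optimal solution of the \emph{master problem}
\begin{equation}\label{eq:master}
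 \Psi(\cX):=\max_{\lambda\in\Delta_m^K}\;\min_{x\in\cX}V(\lambda,g(x)).
\end{equation}
It starts from $\lambda=0$, stops once $\Psi(\cX)<\epsilon$, and returns the best bound seen. We call it the \emph{Benders algorithm}. Their main theorem \cite[Theorem~3]{Mueller} states that for $\epsilon=0$ the best bound converges to $\OPT$. The proof is by compactness. It shows that the algorithm stops for every $\epsilon>0$, but not when.

To compare algorithms, we need to name what the stopping criterion certifies. By Proposition~\ref{prop:certificate} below, the returned bound is at least as good as any bound that $K$ aggregations prove with violation $\epsilon$.

\begin{definition}[$\epsilon$-solution]
An \emph{$\epsilon$-solution} is a number $D$ with $\OPT_\epsilon\le D\le\OPT$, where
\[
 \OPT_\epsilon:=\sup_{\lambda\in\Delta_m^K}\;\inf_{x\in X}\{c^\T x\mid V(\lambda,g(x))<\epsilon\}.
\]
\end{definition}

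\begin{definition}[Oracle complexity]
An algorithm knows $X$, $c$, $m$, $K$, and $\epsilon$, and accesses $g$ through calls. A call either submits $\lambda\in\Delta_m^K$ and receives an optimal solution $x$ of $S^K(\lambda)$ together with $g(x)$, or evaluates $g$ at a point of $X$. We denote by $Q(m,K,\epsilon)$ the least $T$ such that some randomized algorithm with at most $T$ calls returns an $\epsilon$-solution with probability at least $2/3$ on every instance.
\end{definition}

\paragraph{Contribution.}
We replace the convergence theorem of~\cite{Mueller} by a quantitative statement that is optimal up to a constant factor in the exponent. For $K\ge2$, put
\begin{equation}\label{eq:parameters}
 p:=\left\lceil\frac{8\ln K}{\epsilon^2}\right\rceil,\qquad
 B:=\binom{m+p}{m},\qquad
 H:=\min\left\{K\ln B,\;m\ln\frac1\epsilon\right\}.
\end{equation}
Our main result is that there are absolute constants $c_0,\epsilon_0>0$ with
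\begin{equation}\label{eq:main}
 \tfrac13\,e^{c_0H}\;\le\;Q(m,K,\epsilon)\;\le\;e^{3H}
 \qquad\text{for all }2\le K<m,\ 0<\epsilon\le\epsilon_0 .
\end{equation}
The upper bound is attained by a new deterministic algorithm (Theorem~\ref{thm:upper}), and the lower bound is Theorem~\ref{thm:lower}. No further relation between the three parameters is assumed. The remaining values of $K$ are easy: one call suffices for $K\ge m$, and $1+8\epsilon^{-2}\ln m$ calls suffice for $K=1$.

Two special cases illustrate \eqref{eq:main}. If $m\ge(Kp)^2$, then
\[
 e^H=m^{\Theta(K\ln K/\epsilon^2)},
\]
so the dual can be solved with polynomially many sub-problems for fixed $K$ and $\epsilon$, and the degree of the polynomial is determined up to a constant factor. If $\epsilon\le1/m$, then $e^H=\epsilon^{-m}$ already for $K=2$.

We also analyze the Benders algorithm itself (Theorem~\ref{thm:benders}). It stops within $(1+2/\epsilon)^m$ iterations, so its exponent has the optimal order when $\epsilon\le1/m$. For fixed $K\ge 2$ and $\epsilon\le 1/10$, however, it can take $2^{\Omega(m)}$ iterations.

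\paragraph{Structure.}
Section~\ref{sec:background} discusses earlier work and the techniques we borrow. Section~\ref{sec:benders} treats the Benders algorithm, and Section~\ref{sec:algorithm} the new one. The lower bound occupies Section~\ref{sec:lower}. Section~\ref{sec:conclusion} lists limitations and open questions.

\section{Background}\label{sec:background}

Surrogate constraints go back to Glover~\cite{Glover65}. Greenberg and Pierskalla~\cite{Greenberg} developed their duality theory for nonlinear programs. Several simultaneous aggregations appear in that paper and, in the form used here, in Glover~\cite{Glover75}. For $K=1$, the Benders approach is due to Banerjee~\cite{Banerjee}, Karwan~\cite{Karwan}, and Dyer~\cite{Dyer}, and Boland et al.~\cite{Boland} later gave a trust-region method. Complexity results also exist for $K=1$. Boros~\cite{Boros} solved the surrogate dual of a 0--1 program with polynomially many knapsack calls. Dokka et al.~\cite{Dokka} proved NP-hardness for integer linear programs and gave conditions for pseudo-polynomial solvability.

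For $K\ge2$, the function $S^K$ is not quasi-concave, an obstacle discussed by Karwan and Rardin~\cite{KarwanRardin}. The closest work to ours is that of M\"uller et al.~\cite{Mueller}, described above. More recently, Kothari et al.~\cite{Kothari} proved an asymptotic convergence result for a weight update with several aggregations, in a convex setting with a fixed partition of the constraints. We know of no earlier iteration bound or oracle lower bound for the $K$-surrogate dual with $K\ge2$.

Cutting off a set of points with $K$ aggregations resembles learning an intersection of $K$ halfspaces with a margin. Arriaga and Vempala~\cite{Arriaga} and Gottlieb et al.~\cite{Gottlieb} gave algorithms for that problem, and the latter also proved running-time lower bounds under the exponential time hypothesis. Patel and Vempala~\cite{Patel} obtained a subexponential learner that may output more than $K$ halfspaces. These results concern Euclidean margins and given or sampled data, and they do not determine $Q$.

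Several of our tools are known. Solving a system through one aggregated constraint and multiplicative updates is the method of Plotkin, Shmoys, and Tardos~\cite{PST}; see~\cite{AHK} for its analysis by relative entropy. Branching over the $K$ objects that might be responsible for a violated point is the idea behind the $k$-center algorithm of B\u{a}doiu, Har-Peled, and Indyk~\cite{BHI}. Our starting grid is a smoothed form of the sparse strategies of Alth\"ofer~\cite{Althoefer}. Exponential examples for relatives of the Benders algorithm are known for Kelley's method \cite[Section~3.3.2]{Nesterov} and the double oracle method~\cite{Zhang}. Finally, our general lower bound follows the principle of Angluin's approximate fingerprints~\cite{Angluin}: every query has an answer that excludes very few candidates. The main work lies in constructing $e^{\Omega(H)}$ such candidates in every parameter range.

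\section{The Benders algorithm}\label{sec:benders}

\subsection{The stopping criterion}

We first check that $\epsilon$-solutions are what the stopping criterion delivers, and that they converge to the dual value.

\begin{proposition}\label{prop:certificate}
Let $\cX$ be a nonempty finite set of optimal solutions of sub-problems. If $\Psi(\cX)<\epsilon$, then $\max_{x\in\cX}c^\T x$ is an $\epsilon$-solution. Moreover, $\OPT_\epsilon\uparrow\OPT$ as $\epsilon\downarrow0$.
\end{proposition}

\begin{proof}
Every $x\in\cX$ has $c^\T x\le\OPT$. For every $\lambda$, some $x\in\cX$ has $V(\lambda,g(x))<\epsilon$. This proves the first claim. Clearly $\OPT_\epsilon$ is nonincreasing in $\epsilon$ and at most $\OPT$. Given $\alpha<\OPT$, choose $\lambda$ with $S^K(\lambda)>\alpha$. The continuous function $V(\lambda,g(\cdot))$ is positive on the compact set $\{x\in X\mid c^\T x\le\alpha\}$. Hence it is at least $\epsilon$ there for all small $\epsilon>0$, and then $\OPT_\epsilon\ge\alpha$.
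\end{proof}

A standard packing argument bounds the length of any run in which all past points are cut off by a fixed amount.

\begin{lemma}\label{lem:packing}
Let $\delta>0$, $\lambda_1,\dots,\lambda_T\in\Delta_m^K$, and $y_1,\dots,y_T\in[-1,1]^m$. If $V(\lambda_t,y_t)\le0$ for all $t$ and $V(\lambda_t,y_s)\ge\delta$ for all $s<t$, then $T\le(1+2/\delta)^m$.
\end{lemma}

\begin{proof}
The function $V(\lambda_t,\cdot)$ is $1$-Lipschitz in the maximum norm, so $\|y_s-y_t\|_\infty\ge\delta$ for $s<t$. The open cubes of side $\delta$ centered at the $y_t$ are therefore disjoint, and they lie in a cube of side $2+\delta$.
\end{proof}

\subsection{The number of iterations}

All our hard instances have the same shape. For $y_1,\dots,y_N\in[-1,1]^m$, let $I(y_1,\dots,y_N)$ be the problem
\begin{equation}\label{eq:instance}
 \min_{x\in[N+1]}\{x\mid g(x)\le0\},\qquad g(j)=y_j\ \ (j\in[N]),\qquad g(N+1)=0,
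\end{equation}
where the $g_i$ are interpolating polynomials. Every sub-problem of \eqref{eq:instance} has a unique optimal solution, its smallest feasible index.

\begin{theorem}\label{thm:benders}
The Benders algorithm has the following properties.
\begin{itemize}
\item[\textbf{(a)}] It stops after at most $(1+2/\epsilon)^m$ iterations.
\item[\textbf{(b)}] Let $K\ge2$, $0<\epsilon\le1/10$, and $n:=\lfloor m/(5K+5)\rfloor\ge1$. Fix any deterministic rule that selects an optimal solution of \eqref{eq:master} as a function of the vectors $g(x)$ seen so far. Then there is an instance on which the algorithm takes at least $2^n/(2n+1)$ iterations.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is Lemma~\ref{lem:packing} with $\delta=\epsilon$.

For (b), we answer each iterate $\lambda_t$ with a vector $y_t\in[-1,1]^m$ satisfying $V(\lambda_t,y_t)\le0$. By Lemma~\ref{lem:packing}, the algorithm stops after some number $T$ of answers. Since $\lambda_t$ cuts off $y_1,\dots,y_{t-1}$, the instance $I(y_1,\dots,y_T)$ reproduces this run.

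Fix $K+1$ disjoint groups of $4n+1$ coordinates. A row \emph{occupies} a group if more than half of its $\ell_1$-norm lies there, so each row occupies at most one group. We use two observations about a vector $y\in[-1,1]^m$ and a group $J$. If $y$ equals $-1$ outside $J$, then only rows occupying $J$ can have a positive product with $y$. If $y$ equals $-1$ on $J$, then rows occupying $J$ have a negative product with $y$.

We will select groups $J_1,\dots,J_K$. Call the coordinates of $J_1$ $\alpha_1,\dots,\alpha_{2n}$, $\omega_1,\dots,\omega_{2n+1}$, and call the first $2n+1$ coordinates of $J_2$ $\alpha'_1,\dots,\alpha'_{2n},\omega'$. Fix numbers $\frac12>\beta_1>\dots>\beta_{2n+1}>3\epsilon$. Our answers are listed below. All unlisted entries are $-1$, $\delta_{ij}$ is the Kronecker symbol, and $R$ ranges over the $n$-element subsets of $[2n]$.
\begin{center}
\begin{tabular}{ll}
\toprule
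vector & entries\\
\midrule
$a^1=b^0$ & $\epsilon$ at every $\alpha_i$; \ $\beta_i$ at every $\omega_i$\\
$a^2$ & $\epsilon$ at every $\alpha'_i$; \ $1/2$ at $\omega'$\\
$a^k$, $3\le k\le K$ & $1$ on $J_k$\\
$b^j$, $j\in[2n]$ & $\epsilon(1-\frac1n+\delta_{ij})$ at $\alpha_i$ and $\alpha'_i$; \ $\beta_i$ at $\omega_i$ for $i>j$\\
$b^{2n+1}$ & $\epsilon$ at every $\alpha_i$\\
$f^R$ & $0$ at $\alpha_i$ for $i\in R$; \ $1$ at $\alpha_i$ for $i\notin R$\\
\bottomrule
\end{tabular}
\end{center}

\emph{Phase 1.} In iteration $k\in[K]$, let $J_k$ be a group that no row occupies, and answer $a^k$. Each $a^k$ has an entry larger than $\epsilon$, so the algorithm continues. Every later iterate cuts off $a^k$ and hence has a row occupying $J_k$. The groups $J_1,\dots,J_K$ are thus distinct, and from now on we number the rows so that $\lambda^k$ occupies $J_k$. Rows $3,\dots,K$ have negative products with all $b^j$ and $f^R$, and only row $2$ can have a positive product with $a^2$.

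\emph{Phase 2.} We answer $b^1,\dots,b^{2n+1}$ in this order. Just before $b^j$ is given, the master value is at least $\beta_j$, as shown by the rows $e_{\omega_j}$, $e_{\omega'}$, and unit vectors in $J_3,\dots,J_K$. The unique largest entry of $b^{j-1}$ is $\beta_j$, so every optimal solution has $\lambda^1=e_{\omega_j}$, and $\ip{\lambda^1}{b^j}=-1$. It also has $\ip{\lambda^2}{a^2}\ge\beta_j$. No entry of $a^2+b^j$ exceeds $3\epsilon$, so $\ip{\lambda^2}{b^j}\le3\epsilon-\beta_j<0$. Hence $b^j$ is a valid answer.

\emph{Phase 3.} Let $\lambda$ be any later iterate. It has $V(\lambda,y)\ge\epsilon$ for all previous answers $y$. Because of $b^{2n+1}$, the row $\lambda^1$ is a probability vector on the coordinates $\alpha_i$. For each $j\in[2n]$, the inequality $V(\lambda,b^j)\ge\epsilon$ is due to row $1$ or row $2$. In the first case, $\lambda^1_{\alpha_j}\ge1/n$. In the second case, since $a^2+b^j$ is negative outside the coordinates $\alpha'_i$,
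\[
 2\epsilon\le\ip{\lambda^2}{a^2+b^j}\le\epsilon\bigl(2-\tfrac1n+\lambda^2_{\alpha'_j}\bigr),
\]
so $\lambda^2_{\alpha'_j}\ge1/n$. Each case can occur for at most $n$ indices. Thus $\lambda^1$ is uniform on $\{\alpha_i\mid i\in R\}$ for an $n$-element set $R$, and $f^R$ is a valid answer.

It remains to count the iterations of this phase. For an $n$-element set $R'$, take the rows that are uniform on $\{\alpha_i\mid i\in R'\}$ and on $\{\alpha'_i\mid i\notin R'\}$, together with unit vectors in $J_3,\dots,J_K$. This tuple has violation at least $\epsilon$ on all $a^k$ and $b^j$, and violation $|R'\setminus R|/n$ on $f^R$. One answer $f^R$ therefore rules out at most
\[
 \Bigl(\sum_{i\le n/10}\binom ni\Bigr)^2\le2^n
\]
sets $R'$, because the binary entropy of $1/10$ is less than $1/2$. The algorithm cannot stop before all $\binom{2n}{n}\ge4^n/(2n+1)$ sets are ruled out.
\end{proof}

\section{A branching algorithm for the $K$-surrogate dual}\label{sec:algorithm}

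Theorem~\ref{thm:benders} shows that maximizing the violation can lead to iterates that reveal very little. We instead move the multipliers in small steps. If some tuple cuts off a point, then one of its $K$ rows does so. We do not know which, so we branch over all $K$ possibilities and update only the chosen row.

\paragraph{Updating a row.}
For $k\in[K]$ and $y\in[-1,1]^m$, let $\lambda[k,y]$ be the tuple obtained from $\lambda$ by replacing $\lambda^k$ with the probability vector proportional to $(\lambda^k_ie^{\epsilon y_i/2})_{i\in[m]}$.

\paragraph{Choosing the roots.}
A single tree rooted at uniform multipliers is too deep to give \eqref{eq:main} in all ranges. We therefore grow one tree from each tuple in $\mathcal R^K$, up to depth $h$, where
\[
 \mathcal R:=\left\{\frac{a+\one}{\|a\|_1+m}\;\middle|\;a\in\Z^m_+,\ \|a\|_1\le p\right\},
 \qquad
 h:=\left\lfloor\frac{8K}{\epsilon^2}\ln\Bigl(1+\frac mp\Bigr)\right\rfloor .
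\]
Note that $|\mathcal R|\le B$. The value of $p$ in \eqref{eq:parameters} balances the number of trees against their size. Algorithm~\ref{algo} states the method.

\begin{algorithm}[ht]
\caption{Branching algorithm for the $K$-surrogate dual.}\label{algo}
\begin{algorithmic}[1]
\REQUIRE problem \eqref{eq:minlp}, $K\ge2$, tolerance $\epsilon\in(0,1]$
\ENSURE an $\epsilon$-solution
\STATE $\cX\leftarrow\emptyset$; \ $\mathcal L\leftarrow$ list of the nodes $(\lambda,0)$ with $\lambda\in\mathcal R^K$
\WHILE{$\mathcal L$ is not empty}
 \STATE remove a node $(\lambda,j)$ from $\mathcal L$
 \IF{some $x\in\cX$ has $V(\lambda,g(x))\le\epsilon/2$}
  \STATE $\bar x\leftarrow x$
 \ELSE
  \STATE $\bar x\leftarrow$ optimal solution of $S^K(\lambda)$; \ $\cX\leftarrow\cX\cup\{\bar x\}$
 \ENDIF
 \IF{$j<h$}
  \STATE append $(\lambda[k,g(\bar x)],\,j+1)$ to $\mathcal L$ for every $k\in[K]$
 \ENDIF
\ENDWHILE
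\RETURN $\max_{x\in\cX}c^\T x$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence}

Although Algorithm~\ref{algo} never solves \eqref{eq:master}, it ends with the same certificate as the Benders algorithm.

\begin{theorem}\label{thm:upper}
Algorithm~\ref{algo} ends with $\Psi(\cX)<\epsilon$ and returns an $\epsilon$-solution. It processes at most $2B^{2K}$ nodes and solves at most
\[
 \min\bigl\{2B^{2K},\,(1+4/\epsilon)^m\bigr\}
\]
sub-problems. For $\epsilon\le1/3$, this number is at most $e^{3H}$.
\end{theorem}

\begin{proof}
Suppose that, at termination, some $\mu\in\Delta_m^K$ has $V(\mu,g(x))\ge\epsilon$ for all $x\in\cX$. After scaling up its nonzero rows and replacing its zero rows, we may assume that each $\mu^k$ is a probability vector. Consider the sum of relative entropies
\[
 \Phi(\lambda):=\sum_{k=1}^K\sum_{i=1}^m\mu^k_i\ln\frac{\mu^k_i}{\lambda^k_i},
\]
which is nonnegative whenever the rows of $\lambda$ are probability vectors. The root whose $k$-th row is given by $a_i=\lfloor p\mu^k_i\rfloor$ satisfies $\lambda^k_i\ge p\mu^k_i/(p+m)$. At this root, $\Phi\le K\ln(1+m/p)$.

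At any node, the vector $y=g(\bar x)$ satisfies $V(\lambda,y)\le\epsilon/2$. Since $\bar x\in\cX$, there is a $k$ with $\ip{\mu^k}{y}\ge\epsilon$. Hoeffding's lemma states that $\ln\mathbb Ee^{\tau Y}\le\tau\,\mathbb EY+\tau^2/2$ for a random variable $Y\in[-1,1]$. It gives
\begin{align*}
 \Phi(\lambda)-\Phi(\lambda[k,y])
 &=\frac\epsilon2\ip{\mu^k}{y}-\ln\sum_{i=1}^m\lambda^k_ie^{\epsilon y_i/2}\\
 &\ge\frac\epsilon2\ip{\mu^k-\lambda^k}{y}-\frac{\epsilon^2}8\;\ge\;\frac{\epsilon^2}8 .
\end{align*}
Follow these choices of $k$ from the root above to depth $h$, and apply the update once more at the leaf. The potential decreases by at least $(h+1)\epsilon^2/8>K\ln(1+m/p)$ and becomes negative, a contradiction. Hence $\Psi(\cX)<\epsilon$, and Proposition~\ref{prop:certificate} applies.

There are at most $2B^KK^h$ nodes, and
\[
 K^h\le\Bigl(1+\frac mp\Bigr)^{8K\epsilon^{-2}\ln K}\le\Bigl(\frac{m+p}p\Bigr)^{pK}\le B^K .
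\]
A sub-problem is solved only if its tuple has violation greater than $\epsilon/2$ at all stored points. Lemma~\ref{lem:packing} with $\delta=\epsilon/2$ therefore gives the second bound. Finally, $2B^{2K}\le B^{3K}$, and $1+4/\epsilon\le\epsilon^{-3}$ for $\epsilon\le1/3$.
\end{proof}

By Proposition~\ref{prop:certificate}, running Algorithm~\ref{algo} with $\epsilon=1,\frac12,\frac14,\dots$ produces bounds that converge to $\OPT$, which is the guarantee of \cite[Theorem~3]{Mueller}. Each node costs $O(Km(K+|\cX|))$ arithmetic operations and exponentials. For fixed $K$ and $\epsilon$, all work outside the sub-problems is thus polynomial in $m$.

\begin{remark}
For $K=1$ there is no branching. Starting from the uniform vector, where $\Phi\le\ln m$, the same proof gives the classical bound of $1+8\epsilon^{-2}\ln m$ calls; compare~\cite{AHK}.
\end{remark}

\section{A lower bound for all algorithms}\label{sec:lower}

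We first reduce the lower bound to finding a large family of tuples whose members an adversary can discard one at a time. The construction of this family has three steps. A small family forces each row of a query close to a finite alphabet. Repetition turns letters into long codewords while using few coordinates. Additional rows then record all the codewords, so that a single answer isolates one member.

\subsection{Evasive families}

A \emph{family} with $k$ rows in dimension $n$ is a nonempty finite set $\cU\subseteq\Delta_n^k$. Its members are written $U=(u^1,\dots,u^k)$. A \emph{query} is an arbitrary tuple $W=(w^1,\dots,w^k)\in(\R^n)^k$, and a \emph{test} is a vector $z\in[-1,1]^n$. Given $W$ and $\gamma>0$, the test $z$ \emph{$\gamma$-spares} $U$ if
\[
 \ip{z}{u^j-w^j}\ge\gamma\quad\text{for some }j\in[k].
\]

\begin{definition}[Evasive family]
A family is \emph{$\gamma$-evasive} if, for every query, some test $\gamma$-spares all of its members except at most one.
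\end{definition}

\begin{lemma}\label{lem:reduction}
Let $\epsilon\le1/4$, and let $\cU$ be an $8\epsilon$-evasive family with at most $K$ rows in dimension at most $m-K$. Then $Q(m,K,\epsilon)\ge|\cU|/3$.
\end{lemma}

\begin{proof}
Appending zero rows and zero coordinates preserves evasiveness, so assume that there are $K$ rows in dimension $m-K$. For $U\in\cU$, define $\lambda_U\in\Delta_m^K$ by $\lambda_U^j=(\frac34e_j,\frac14u^j)$, where $e_j\in\R^K$. We claim that for every $\lambda\in\Delta_m^K$ there is a $y\in[-1,1]^m$ with
\begin{equation}\label{eq:answer}
 V(\lambda,y)\le0
 \quad\text{and}\quad
 V(\lambda_U,y)\ge2\epsilon\ \text{ for all but at most one }U .
\end{equation}

Suppose first that, for some $j\in[K]$, no row of $\lambda$ has more than half of its norm in coordinate $j$. Let $y$ be $1$ in this coordinate and $-1$ elsewhere. Then $V(\lambda,y)\le0$, and $V(\lambda_U,y)\ge1/2$ for all $U$.

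Otherwise, order the rows so that row $j$ has more than half of its norm in coordinate $j$. They form a matrix $(A\ A')$ with $A\in\R^{K\times K}$ and
\begin{equation}\label{eq:dominant}
 A_{jj}>\sum_{i\ne j}A_{ji}+\sum_iA'_{ji}\qquad\text{for all }j\in[K].
\end{equation}
In particular, $A$ is invertible. Take the rows of $3A^{-1}A'$ as the query $W$, let $z$ be the test given by evasiveness, and put $b=A^{-1}A'z$ and $y=(-b,z)$. We have $\|b\|_\infty\le1$: if $|b_j|=\|b\|_\infty>1$, then row $j$ of $Ab=A'z$ contradicts \eqref{eq:dominant}. Furthermore, $(A\ A')y=0$ and $\ip{\lambda_U^j}{y}=\frac14\ip{z}{u^j-w^j}$. This proves \eqref{eq:answer}.

Round the entries of all these vectors $y$ down to the grid $-1+\epsilon\Z$. We obtain a finite list $y_1,\dots,y_N\in[-1,1]^m$ with two properties. Every $\lambda$ has $V(\lambda,y_i)\le0$ for some $i$. For every $i$, at most one $U$ has $V(\lambda_U,y_i)<\epsilon$, and we then say that $i$ \emph{hits} $U$.

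Let $I_0=I(y_1,\dots,y_N)$. Let $I_U$ be obtained from $I_0$ by replacing $y_i$ with $\one$ whenever $i$ hits $U$. Then $\OPT\le N$ for $I_0$, while $\lambda_U$ shows that $\OPT_\epsilon=N+1$ for $I_U$.

Run a correct algorithm with at most $T$ calls on $I_0$. Each call reveals one index and its constraint values, so the revealed indices hit at most $T$ members. Hence some fixed $U$ is hit with probability at most $T/|\cU|$. If $U$ is not hit, the run on $I_U$ with the same random choices is identical. Indeed, passing to $I_U$ only increases constraint values and leaves those at the revealed indices unchanged, so each sub-problem keeps its optimal solution. The output must be at most $N$ with probability at least $2/3$ on $I_0$, and with probability at most $1/3$ on $I_U$. Thus $T/|\cU|\ge1/3$.
\end{proof}

When $K$ is proportional to $m$, an antichain in a grid is already large enough.

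\begin{lemma}\label{lem:antichain}
For $0<\gamma\le1/2$, there is a $\gamma$-evasive family with $K$ rows in dimension $1$ that has at least $(4\gamma)^{-(K-1)}$ members.
\end{lemma}

\begin{proof}
Let $s=\lfloor1/(2\gamma)\rfloor$, and take the points of $\{0,\frac1s,\dots,1\}^K$ with the most frequent coordinate sum. There are at least $(s+1)^{K-1}/K\ge(4\gamma)^{-(K-1)}$ of them, since $K\le2^{K-1}$. Fix a query. If $z=-1$ spares every member, we are done. Otherwise, let $\tilde U$ be a member that it does not spare. Any $U$ not spared by $z=1$ satisfies $u^j<w^j+\gamma<\tilde u^j+2\gamma$, and hence $u^j\le\tilde u^j$, for all $j$. The sums are equal, so $U=\tilde U$.
\end{proof}

\subsection{Forcing rows onto an alphabet}

A query is \emph{$\gamma$-admissible} for a family if no test $\gamma$-spares all members. Only such queries are a threat to the adversary. A finite set $\cA\subseteq\Delta_n$ is \emph{$\rho$-exposed} if every $a\in\cA$ has a test $z_a$ with
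\[
 \ip{z_a}{a'-a}\ge\rho\quad\text{for all }a'\in\cA\setminus\{a\}.
\]
Distinct points of such a set have $\ell_1$-distance at least $\rho$. We build exposed sets from codes. Part (a) of the next lemma is Gilbert's bound~\cite{Gilbert}.

\begin{lemma}\label{lem:code}
Let $s\ge256$ and $\ell\ge1$ be integers, and let $d=4\ell$.
\begin{itemize}
\item[\textbf{(a)}] There is a code $C\subseteq\Z_s^\ell$ with $|C|\ge s^{3\ell/4}$ in which distinct words differ in more than $\ell/8$ positions.
\item[\textbf{(b)}] There is an $s^{-3}$-exposed set of $s^\ell$ points in $[0,1/d]^d$.
\end{itemize}
\end{lemma}

\begin{proof}
A Hamming ball of radius $\ell/8$ contains at most $2^\ell s^{\ell/8}\le s^{\ell/4}$ words, so greedy selection proves (a). For (b), take $s^\ell$ words of such a code of length $2\ell$, and rename its letters $\frac1s,\frac2s,\dots,1$. Assign to a word $x$ the point $a(x)=\frac1d(x_i,x_i^2)_{i\in[2\ell]}$ and the test $z=(-x_i,\frac12)_{i\in[2\ell]}$. For any other word $x'$,
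\[
 \ip{z}{a(x')-a(x)}=\frac1{2d}\sum_{i}(x'_i-x_i)^2\ge\frac1{32s^2}\ge s^{-3}.\qedhere
\]
\end{proof}

With one row, every point in the convex hull of a family is admissible. With two or more rows, admissibility can force a discrete choice. We need two versions of this effect, because the first is available only when there are as many rows as letters.

\begin{lemma}\label{lem:gadget}
Let $s\ge256$ and $\ell\ge1$ be integers, and suppose that $k=s^\ell$ or $(k,\ell)=(2,1)$. Put $d=4\ell$, $\rho=s^{-3}$, and $\eta=s^{-7}$. There are $\rho$-exposed sets $\cA_1,\dots,\cA_k\subseteq[0,1/d]^d$ of size $s^\ell$ and a family $\cG\subseteq\cA_1\times\dots\times\cA_k$ with $|\cG|\ge s^{k\ell/2}$ such that, in every $\eta$-admissible query, each row $w^j$ is within $\ell_1$-distance $\rho/32$ of $\cA_j$.
\end{lemma}

\begin{proof}
The following step is common to both cases. If $W$ is $\eta$-admissible, then by the minimax theorem
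\[
 \min_{a\in\conv\cA_j}\|a-w^j\|_1=\max_{z\in[-1,1]^d}\;\min_{a\in\cA_j}\ip{z}{a-w^j}<\eta .
\]
Let $\bar w^j$ be a nearest point of $\conv\cA_j$. The query $\bar W$ is then $2\eta$-admissible.

\emph{Case $k=s^\ell$.} Let all $\cA_j$ equal the set $\cA$ of Lemma~\ref{lem:code}(b), and let $\cG$ consist of its $k!\ge k^{k/2}$ orderings. Fix $a\in\cA$. Against $\bar W$, the test $-z_a$ fails to $2\eta$-spare some ordering. Let $j=j(a)$ be the position of $a$ in that ordering. Then $\ip{z_a}{\bar w^j-a}<2\eta$. In a representation of $\bar w^j$ as a convex combination of $\cA$, the points other than $a$ therefore have total weight less than $2\eta/\rho$. Since $[0,1/d]^d$ has $\ell_1$-diameter $1$,
\[
 \|w^{j(a)}-a\|_1<\eta+2\eta/\rho\le\rho/32 .
\]
The points of $\cA$ are at least $\rho$ apart, so $a\mapsto j(a)$ is injective. It thus reaches every row.

\emph{Case $(k,\ell)=(2,1)$.} For $x\in\{\frac1s,\dots,1\}$, put $f(x)=\frac14(x,x^2)$. Let $\cG$ consist of the $s$ pairs with rows $(f(x),0)$ and $(0,f(x))$ in $\R^2\times\R^2$, and let $\cA_1,\cA_2$ be the sets of first and second rows. The computation in Lemma~\ref{lem:code} shows that they are exposed with margin $1/(8s^2)\ge\rho$.

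Write $\bar w^1=(v,0)$ and $\bar w^2=(0,v')$, and fix $i,j\in\{1,2\}$. Against $\bar W$, the tests $(e_i,-e_j)$ and $(-e_i,e_j)$ fail to $2\eta$-spare some members, with parameters $x$ and $x'$ respectively. This means
\begin{align*}
 f_i(x)&<v_i+2\eta, & f_j(x)&>v'_j-2\eta,\\
 f_i(x')&>v_i-2\eta, & f_j(x')&<v'_j+2\eta .
\end{align*}
Both components of $f$ grow by at least $1/(4s^2)>4\eta$ between consecutive grid points. The left column thus gives $x\le x'$, and the right column gives $x'\le x$. Hence $|f_i(x)-v_i|<2\eta$ and $|f_j(x)-v'_j|<2\eta$. Either inequality alone determines $x$, so $x$ depends neither on $j$ nor on $i$. Both rows of $W$ are therefore within $5\eta\le\rho/32$ of the rows of the member with parameter $x$.
\end{proof}

\subsection{Repetition in few coordinates}

Placing $L$ copies of $\cG$ side by side would divide all margins by $L$. The next lemma reduces this loss to $O(\sqrt L)$, and reduces it further at the price of more coordinates. It is a variant of known results on random $\pm1$ polytopes~\cite{LPRT}.

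We use the theorem of Vapnik and Chervonenkis~\cite{VC} in the following form. There is an absolute constant $C_0\ge1$ such that, for every finitely supported distribution on $\R^r$, some multiset of at most $C_0r$ points of its support gives each closed halfspace a relative frequency within $1/48$ of its probability.

\begin{lemma}\label{lem:cube}
Let $r,t\ge1$ be integers, $L=rt$, and $\theta=1/(68\sqrt r)$. There are an integer $n_0\le C_0r2^t$, a matrix $Z\in\{\pm1\}^{L\times n_0}$, and a map $\phi:[0,1]^L\to\Delta_{n_0}$ with $Z\phi(v)=\theta v$ for all $v$.
\end{lemma}

\begin{proof}
Let $\sigma$ be uniform on $\{\pm1\}^r$ and $a\in\R^r\setminus\{0\}$. We have $\mathbb E\ip\sigma a^2=\|a\|_2^2$ and $\mathbb E\ip\sigma a^4\le3\|a\|_2^4$. By the Paley--Zygmund inequality and symmetry, $\ip\sigma a\ge\|a\|_2/\sqrt2$ with probability at least $1/24$. The theorem above yields a multiset $\Sigma$ of at most $C_0r$ sign vectors with
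\[
 \frac1{|\Sigma|}\sum_{\sigma\in\Sigma}|\ip\sigma a|\ge\frac{\|a\|_2}{48\sqrt2}\ge\theta\|a\|_1\qquad\text{for all }a\in\R^r .
\]
Identify $\R^L$ with $\R^{r\times t}$, and let the columns of $Z$ be the matrices $\sigma\tau^\T$ with $\sigma\in\Sigma$ and $\tau\in\{\pm1\}^t$. For a matrix $A$ with columns $a_1,\dots,a_t$,
\[
 \max_{\sigma,\tau}\ip{\sigma\tau^\T}{A}=\max_{\sigma\in\Sigma}\sum_{j=1}^t|\ip{\sigma}{a_j}|\ge\theta\sum_{j=1}^t\|a_j\|_1 .
\]
The right-hand side is the support function of $[-\theta,\theta]^L$. This cube therefore lies in the convex hull of the columns of $Z$.
\end{proof}

After repetition, we retain only the following property.

\begin{definition}[Rigid family]
A family is \emph{$\gamma$-rigid} if, for every $\gamma$-admissible query $W$ and every row index $j$, there are a test $z$ and a vector $a$ such that $\ip{z}{u^j-w^j}\ge\gamma$ for all members with $u^j\ne a$.
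\end{definition}

Rigidity is preserved when we decrease $\gamma$, append zero coordinates, or pass to a subfamily. It is also preserved by \emph{stacking}: if $\cU$ is $\gamma$-rigid with $k$ rows, then $\cU^b$ is $\gamma$-rigid with $bk$ rows in the same dimension. Indeed, a test that spares all members of one factor spares all members of the product, so an admissible query is admissible for each factor.

\begin{lemma}\label{lem:repeat}
Let $s,\ell,k$ be as in Lemma~\ref{lem:gadget}, let $r,t\ge1$ be integers, and put $\gamma=1/(68s^7\sqrt r)$. There is a $\gamma$-rigid family with $k$ rows in dimension at most $4C_0\ell r2^t$ that has at least $s^{k\ell rt/4}$ members. If $k=2$, it is also $\gamma$-evasive.
\end{lemma}

\begin{proof}
We use the notation of Lemmas~\ref{lem:gadget} and~\ref{lem:cube}, so that $\gamma=\theta\eta$. For a word $\mathbf a=(a_1,\dots,a_L)$ with letters $a_i\in[0,1/d]^d$, and for $w=(w_1,\dots,w_d)\in(\R^{n_0})^d$, define
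\[
 \enc(\mathbf a):=\frac1d\bigl(\phi(da_{1h},\dots,da_{Lh})\bigr)_{h\in[d]}\in\Delta_{dn_0},
 \qquad
 P_iw:=\bigl((Zw_h)_i\bigr)_{h\in[d]} .
\]
Then $P_i\enc(\mathbf a)=\theta a_i$, so $\enc$ is injective. Also $\|P_iw\|_1\le\|w\|_1$, so $P_i^\T$ maps tests to tests.

Put $q=s^\ell$ and identify each $\cA_j$ with $\Z_q$. Let $C_1,\dots,C_k$ be independent uniformly random translates of a code in $\Z_q^L$ from Lemma~\ref{lem:code}(a). In a sequence of $L$ members of $\cG$, the $j$-th rows form a word $\mathbf a^j\in\cA_j^L$. Keep the sequence if $\mathbf a^j\in C_j$ for all $j$. The expected number of kept sequences is at least
\[
 |\cG|^Lq^{-kL/4}\ge q^{kL/4}.
\]
Fix translates that keep at least this many. Our family consists of the tuples $(\enc(\mathbf a^1),\dots,\enc(\mathbf a^k))$ of the kept sequences.

Let $W$ be $\gamma$-admissible. For each $i\in[L]$, the query $(\theta^{-1}P_iw^j)_{j\in[k]}$ is $\eta$-admissible for $\cG$. Otherwise some $z$ would $\eta$-spare all of $\cG$, and $P_i^\T z$ would $\gamma$-spare our whole family. Now fix $j$. By Lemma~\ref{lem:gadget}, each $\theta^{-1}P_iw^j$ is within $\rho/32$ of a letter $b_i\in\cA_j$. Let $\mathbf b=(b_1,\dots,b_L)$ and take the test $z=\frac1L\sum_iP_i^\T z_{b_i}$. If $\mathbf a\in C_j$ differs from $\mathbf b$ in $\delta L$ positions, then
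\[
 \ip{z}{\enc(\mathbf a)-w^j}
 =\frac\theta L\sum_{i=1}^L\ip{z_{b_i}}{a_i-\theta^{-1}P_iw^j}
 \ge\theta\rho\Bigl(\delta-\frac1{32}\Bigr).
\]
At most one word of $C_j$ has $\delta\le1/16$. For all others, the right-hand side is at least $\theta\rho/32\ge\gamma$. This proves rigidity.

If $k=2$, a member is determined by its first row. For an admissible query, the test just constructed for $j=1$ thus spares all members except at most one. For any other query, some test spares all members.
\end{proof}

\subsection{Recording all rows in one}

Stacking makes the logarithm of the size of a rigid family proportional to its number of rows. However, different rows need different tests on the same coordinates, and the adversary may use only one test. We resolve this with additional rows, the $j$-th of which records the first $j$ original rows. Checking a record involves only three rows, so three blocks of coordinates suffice.

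\begin{lemma}\label{lem:chain}
Let $\cU$ be a $2\gamma$-rigid family with $k$ rows in dimension $n$, and let $\cE\subseteq\Delta_n$ be $4\gamma$-exposed with $|\cE|\ge|\cU|$. Then there is a $\gamma$-evasive family with $2k$ rows in dimension $3n$ that has $|\cU|$ members.
\end{lemma}

\begin{proof}
For each $j\in[k]$, choose an injection $\pi_j$ from the set of prefixes $(u^1,\dots,u^j)$ of members of $\cU$ into $\cE$. Divide the $3n$ coordinates into blocks $0$, $1$, and $2$ of size $n$. The new member corresponding to $U$ has the rows $u^1,\dots,u^k$, placed in block $0$. It also has the rows $\pi_j(u^1,\dots,u^j)$ for $j\in[k]$, placed in block $1$ for odd $j$ and in block $2$ for even $j$. Each row is zero outside its block.

Consider a query. If one of its rows has $\ell_1$-norm at least $\gamma$ outside the block assigned to it, then the negated signs of those entries form a test that $\gamma$-spares all members. Otherwise, setting all such entries to zero changes each product with a test by less than $\gamma$. It then suffices to $2\gamma$-spare all but one member against the truncated query. We may assume that this query is $2\gamma$-admissible. Denote its rows by $w^1,\dots,w^k,v^1,\dots,v^k$, each viewed as a vector in its own block.

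The query $(w^1,\dots,w^k)$ is $2\gamma$-admissible for $\cU$. Let $z^j$ and $a^j$ be the test and vector that rigidity provides for row $j$. We prove by induction on $j$ that
\begin{equation}\label{eq:record}
 (a^1,\dots,a^j)\text{ is a prefix}
 \quad\text{and}\quad
 \|v^j-\pi_j(a^1,\dots,a^j)\|_1<2\gamma .
\end{equation}
We first note a consequence of \eqref{eq:record}. Let $\zeta^j$ be the test exposing $\pi_j(a^1,\dots,a^j)$ in $\cE$. Every other $e\in\cE$ satisfies $\ip{\zeta^j}{e-v^j}\ge4\gamma-2\gamma$. Thus any test that equals $\zeta^j$ on the block of $v^j$ will $2\gamma$-spare all members whose prefix of length $j$ is not $(a^1,\dots,a^j)$.

Now let $j=1$, or let $j>1$ and assume \eqref{eq:record} for $j-1$. Put $z^j$ in block $0$ and, if $j>1$, put $\zeta^{j-1}$ in the block of $v^{j-1}$. However it is completed, this test $2\gamma$-spares all members that do not begin with $(a^1,\dots,a^j)$. By admissibility, some member does begin in this way. The block of $v^j$ is still free, and we fill it with the signs of $\pi_j(a^1,\dots,a^j)-v^j$. If the inequality in \eqref{eq:record} failed, the test would spare the remaining members too, contradicting admissibility. This completes the induction.

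For $j=k$, the test $\zeta^k$ spares every member except the one corresponding to $(a^1,\dots,a^k)$.
\end{proof}

\subsection{Choice of parameters}

The two terms of $H$ now appear as the two limits on the construction. The stacked rigid family has $e^{\Omega(K\ln B)}$ members, and the exposed set can record $e^{\Omega(m\ln(1/\epsilon))}$ of them.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,\epsilon_0>0$ such that $Q(m,K,\epsilon)\ge\frac13e^{c_0H}$ whenever $2\le K<m$ and $0<\epsilon\le\epsilon_0$.
\end{theorem}

\begin{proof}
Take $\epsilon_0=2^{-71}$. All implied constants below are absolute. By Lemma~\ref{lem:reduction}, we need an $8\epsilon$-evasive family with at most $K$ rows, in dimension at most $m-K$, whose size has logarithm $\Omega(H)$. If $m<96C_0K$, Lemma~\ref{lem:antichain} provides one, because then $(K-1)\ln\frac1{32\epsilon}=\Omega(m\ln\frac1\epsilon)$.

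Assume $m\ge96C_0K$, and put
\[
 n=\lfloor m/6\rfloor,\quad
 \kappa=\log_2K,\quad
 \mu=\frac n{8C_0},\quad
 \nu=\kappa\Bigl(\frac{\epsilon_0}\epsilon\Bigr)^2,\quad
 M=\min\{\mu,\nu\}.
\]
Then $3n\le m-K$, $M\ge\kappa$, $\mu=\Theta(m)$, and $\nu=\Theta(p)$. Let
\[
 s=\bigl\lfloor256\,(\nu/M)^{1/15}\bigr\rfloor,\qquad t=1+\lfloor\log_2(\mu/M)\rfloor .
\]
If $s\le K/2$, take $\ell=\lfloor\log_s(K/2)\rfloor$ and $k=s^\ell$. Otherwise take $(k,\ell)=(2,1)$. In both cases $\ell\le\kappa$ and $K\le s^{3\ell}\le2^{s\ell}$, so $\kappa/s\le\ell\le M$. Finally, let $r=\lfloor M/\ell\rfloor\ge1$. These choices give
\[
 4C_0\ell r2^t\le8C_0\mu=n
 \qquad\text{and}\qquad
 rs^{14}\le\frac{Ms^{15}}\kappa\le\frac{2^{120}\nu}\kappa=\frac1{2^{22}\epsilon^2}.
\]
In particular, $1/(68s^7\sqrt r)\ge16\epsilon$. Lemma~\ref{lem:repeat} thus yields a $16\epsilon$-rigid family with $k$ rows in dimension $n$ and at least $s^{k\ell rt/4}$ members.

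To estimate its size, note that $\ell r\ge M/2$, $t\ge\frac12\log_2(2\mu/M)$, and $\ln s\ge\frac1{15}\ln(2\nu/M)$. One of the ratios $\mu/M$ and $\nu/M$ equals $1$. Hence
\begin{equation}\label{eq:size}
 \ell rt\ln s=\Omega\Bigl(M\ln\frac{2\max\{\mu,\nu\}}M\Bigr)=\Omega(\ln B),
\end{equation}
where the last step uses $\mu=\Theta(m)$, $\nu=\Theta(p)$, and
\[
 \ln B\le\min\{m,p\}\,\ln\frac{2e\max\{m,p\}}{\min\{m,p\}} .
\]

If $K\le3$, then $k=2$. The family is already $8\epsilon$-evasive, and \eqref{eq:size} finishes the proof.

If $K\ge4$, then $k\le K/2$, and we stack $\lfloor K/(2k)\rfloor$ copies. The resulting $16\epsilon$-rigid family $\cU$ has between $K/4$ and $K/2$ rows, and $\ln|\cU|=\Omega(K\ln B)$ by \eqref{eq:size}. Apply Lemma~\ref{lem:code}(b) with $\lfloor(32\epsilon)^{-1/3}\rfloor$ and $\lfloor n/4\rfloor$ in place of $s$ and $\ell$. After padding with zeros, this gives a $32\epsilon$-exposed set $\cE\subseteq\Delta_n$ with $\ln|\cE|=\Omega(m\ln\frac1\epsilon)$. Pass to a subfamily of $\cU$ with $\min\{|\cU|,|\cE|\}$ members. Lemma~\ref{lem:chain} with $\gamma=8\epsilon$ turns it into the required evasive family.
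\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} prove \eqref{eq:main}. Since $H\ge\ln(1/\epsilon)$, it follows that $\ln Q(m,K,\epsilon)=\Theta(H)$ for all $2\le K<m$ once $\epsilon$ is below an absolute constant.

\begin{remark}
The lower bounds do not rely on nonlinearity. In \eqref{eq:instance}, we may take the unit vectors of $\R^{N+1}$ as $X$, with $g(x)=\sum_{j\le N}x_jy_j$ and any increasing objective coefficients. This is a binary linear program. Choosing $c_1,\dots,c_N$ close to $0$ and $c_{N+1}=1$ shows that allowing an additional error of one third of the objective range does not make the problem easier.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We determined the number of relaxations needed to solve the $K$-surrogate dual, up to a constant factor in the exponent and simultaneously in $m$, $K$, and $\epsilon$. A branching algorithm with multiplicative updates attains this number and has the same convergence guarantee as the algorithm of M\"uller et al. For fixed $K$ and $\epsilon$, it lowers the worst-case number of sub-problems from exponential to polynomial in $m$.

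These are worst-case results, and we make no claim about practical running times. The constants in Theorem~\ref{thm:lower} are very small and have not been optimized. Theorem~\ref{thm:benders}(b) concerns exact solution of the master problem, as in the convergence theorem of~\cite{Mueller}, and does not cover the early stopping and stabilization used in that paper's experiments.

Two questions remain. First, for fixed $2\le K<m$, our bounds give $Q=\epsilon^{-\Theta(m)}$ as $\epsilon\to0$, but leave the exact exponent open. Second, our hard instances use either many variables or polynomials of high degree. It would be useful to know how much smaller the complexity is for structured classes, such as quadratic constraints in few variables.

\end{document}
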